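\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{SDP relaxation gaps for networks of points\\ under non-intersecting quadratic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The semidefinite programming (SDP) relaxation is exact when one point is optimized subject to non-intersecting quadratic constraints. Applications often require $N$ points, each subject to these constraints, that minimize a nonnegative weighted sum of squared distances to one another and to fixed anchors. We bound the ratio between the optimal value of this problem and that of its SDP relaxation, for finite and infinite families of constraints. The ratio is always $O(N)$. If the constraint Hessians share a $k$-dimensional eigenspace for a positive eigenvalue of largest modulus, with $k\ge3$, it is $1+O(1/k)$, independently of the numbers of points and constraints. For disjoint balls removed from $\R^d$, the worst ratio is $\Theta(N)$ if $d=1$ and $\Theta(\log N)$ if $d=2$. If $d\ge3$, its supremum over $N$ lies between $(d-1)/(d-2)$ and $1+O(1/d)$. This rate is also computationally optimal: for an absolute constant $c>0$ and every $d\ge2$, approximation within $1+c/d$ is NP-hard, even with one ball.
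\end{abstract}

\section{Introduction}

Let $S\subseteq\R^d$ be a nonempty closed set, and let $\AC\subset\R^d$ be a finite set of \emph{anchors}. Given weights $w_{ij},w_{ia}\ge0$, consider the placement problem
\begin{equation}\label{eq:P}
\eta=\inf_{u_1,\dots,u_N\in S}f(u),\qquad
f(u)=\sum_{i<j}w_{ij}|u_i-u_j|^2+\sum_{i}\sum_{a\in\AC}w_{ia}|u_i-a|^2 .
\end{equation}
When the weights form a path, \eqref{eq:P} asks for the waypoints of a trajectory of least energy. General weights describe a network of sensors or facilities that must avoid the complement of $S$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the eigenvalues of a symmetric matrix $A$. The orthogonal projection of a vector $v$ onto a subspace $E$ is $v_E$. The letters $C$ and $c$, without subscripts, denote positive absolute constants whose values may change from line to line.

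\subsection{A coupled quadratic program and its SDP relaxation}

Let $\BC$ index a finite or infinite family of quadratic functions, and put
\[
q_B(u)=u^TA_Bu+2b_B^Tu+c_B,\qquad D_B=\{u:q_B(u)<0\},\qquad
S=\R^d\setminus\bigcup_{B\in\BC}D_B .
\]
We call $D_B$ a \emph{hollow}. The constraint $B$ is \emph{nonconvex} if $\lambda_1(A_B)>0$, and \emph{convex} otherwise. With this $S$, problem \eqref{eq:P} is a quadratically constrained quadratic program (QCQP).

Its standard semidefinite programming (SDP) relaxation replaces $u\in\R^{Nd}$ and $uu^T$ by variables $x$ and $X\succeq xx^T$. Such pairs are exactly the first and second moments of random vectors $Z=(Z_1,\dots,Z_N)$. The relaxation can therefore be written as
\begin{equation}\label{eq:SDP}
\zeta=\inf\{\Ex f(Z):\ \Ex q_B(Z_i)\ge0\ \ (B\in\BC,\ 1\le i\le N)\}.
\end{equation}
Clearly $0\le\zeta\le\eta$. A \emph{$K$-rounding} of a feasible solution $Z$ of \eqref{eq:SDP} is a random $(u_1,\dots,u_N)\in S^N$ such that
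\[
\Ex|u_i-u_j|^2\le K\,\Ex|Z_i-Z_j|^2,\qquad
\Ex|u_i-a|^2\le K\,\Ex|Z_i-a|^2
\]
for all $i,j$ and $a\in\AC$. If every feasible $Z$ has a $K$-rounding, then $\eta\le K\zeta$ for every choice of weights.

\subsection{Non-intersecting constraints and earlier results}

Our basic assumption is the following.
\begin{description}
\item[(N)] The hollows $D_B$ $(B\in\BC)$ are pairwise disjoint.
\end{description}
Conditions of this kind give exact relaxations for a single point \cite{AKW,AKK0,JY,YAB}. Arima, Kim and Kojima \cite{AKK} unified them and admitted infinite families. The next statement is a special case of their results, and its hypothesis implies (N).

\begin{theorem}[\cite{AKK}]\label{th:known}
Suppose that $S\ne\emptyset$ and $\emptyset\ne\{q_B\le0\}\subseteq\{q_{B'}\ge0\}$ for all distinct $B,B'\in\BC$. If $N=1$, then $\eta=\zeta$.
\end{theorem}

Robot motion and sensor placement are among the applications proposed in \cite{AKK}. Both usually involve many coupled points. Constraints on different points then intersect in $\R^{Nd}$, and exactness can fail already for $N=2$. Kojima, Kim and Arima \cite{KKA} showed how several classes of exact QCQPs can be joined, but they left the non-intersecting class outside their framework. Graesdal, Amice, Parrilo and Tedrake \cite{GAPT} studied trajectories among balls. They identified the relaxation with a planning problem in a larger space and used this to characterize exactness. Our question is how large $\eta/\zeta$ can be when exactness fails.

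General results do not answer this question uniformly. Repeated eigenvalues give exactness when their multiplicity is large compared with the number of relevant constraints \cite{Beck,WK}. The approximation bounds of \cite{LSTZ,SYZ} also depend on the number of constraints, which here is $N|\BC|$ and may be infinite. The closest precedent in form is the ratio $1-\Theta(1/d)$ of Bri\"et, Oliveira and Vallentin \cite{BOV}. It concerns the maximization of a positive semidefinite form over unit vectors in $\R^d$, so all points lie on one sphere.

\subsection{Summary of main results}

The first result applies to every non-intersecting family. Put
\[
\ell_1(N)=N,\qquad \ell_2(N)=\log(N+1),\qquad \ell_3(N)=1.
\]

\begin{theorem}\label{th:general}
Assume (N). Let $1\le k\le\min\{3,d\}$ and $\gamma\ge1$, and suppose that $\lambda_1(A_B)\le\gamma\lambda_k(A_B)$ for every nonconvex $B$. Then every feasible solution of \eqref{eq:SDP} has a $C\gamma\ell_k(N)$-rounding. In particular, (N) alone implies $\eta\le CN\zeta$, and the case $k=3$ gives $\eta\le C\gamma\zeta$.
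\end{theorem}

Our main theorem shows that the ratio tends to one under the following condition as $k$ grows.
\begin{description}
\item[(E)] There is a $k$-dimensional subspace $E\subseteq\R^d$ such that $A_Be=\|A_B\|e$ for all $e\in E$ and all nonconvex $B$. The anchors satisfy the convex constraints, if there are any.
\end{description}
If the hollows are balls, of any sizes and in any positions, (E) holds with $k=d$.

\begin{theorem}\label{th:main}
Assume (N) and (E) with $k\ge3$. Then every feasible solution of \eqref{eq:SDP} has a $(1+C/k)$-rounding. Consequently,
\[
\zeta\le\eta\le\Big(1+\frac Ck\Big)\zeta .
\]
\end{theorem}

The constant does not depend on $d$, $N$, the weights or $\BC$. The hollows may touch, and they may fill the space up to a set of measure zero.

The orders in both theorems are attained by balls. Let $K_d(N)$ be the least $K$ such that $\eta\le K\zeta$ for all instances with at most $N$ points whose hollows are finitely many disjoint open balls in $\R^d$.

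\begin{theorem}\label{th:lower}
We have $K_1(N)=\Theta(N)$, $K_2(N)=\Theta(\log(N+1))$, and
\[
1+\frac1{d-2}\ \le\ \sup_NK_d(N)\ \le\ 1+\frac Cd\qquad(d\ge3).
\]
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, no other relaxation computable in polynomial time improves the order $1/d$.

\begin{theorem}\label{th:hard}
For every fixed $d\ge2$, it is NP-hard to approximate $\eta$ within the factor $1+10^{-8}/d$, for rational weights and anchors, even when $S=\{u\in\R^d:|u|\ge1\}$.
\end{theorem}

To prove Theorem~\ref{th:main}, we move all the means $\Ex Z_i$ in one random direction, correct the motion near the hollows, and project onto $S$. Non-intersection enters twice. It makes the normals of nearby lifted hollows almost opposite, so that one Lipschitz correction serves all of them. It also makes the events of landing in different hollows disjoint, so that their costs can be summed without counting the hollows.

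\subsection{Outline of the paper}

Section~\ref{sec:ex} gives an example in which coupling destroys exactness. Sections~\ref{sec:general} and~\ref{sec:main} prove Theorems~\ref{th:general} and~\ref{th:main}. Section~\ref{sec:lower} proves Theorems~\ref{th:lower} and~\ref{th:hard}. Section~\ref{sec:examples} contains applications, and Section~\ref{sec:end} concludes.

\section{An example comparing one point with several}\label{sec:ex}

Let $\gamma\ge1$, and take the single constraint $q(u)=|u|^2+(\gamma-1)\ip{u}{e_1}^2-1\ge0$. Put $L=N+1$, fix the anchors $u_0=\gamma^{-1/2}e_1$ and $u_L=-u_0$, and let
\begin{equation}\label{eq:path}
f(u)=L\sum_{i=0}^{L-1}|u_{i+1}-u_i|^2 .
\end{equation}
With a uniform random sign $\sigma$, the vectors
\[
Z_i=\gamma^{-1/2}\big(\cos(\pi i/L)+\sigma\sin(\pi i/L)\big)e_1
\]
satisfy $\Ex q(Z_i)=0$. Hence $\zeta\le\pi^2/\gamma$.

If $d=1$ and $\gamma=1$, some edge of a feasible configuration spans $(-1,1)$. Thus $\eta\ge4L$, and
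\begin{equation}\label{eq:K1}
K_1(N)\ge4(N+1)/\pi^2 .
\end{equation}
The right-hand side exceeds one for $N=2$.

Now let $d\ge3$ and $L\to\infty$. In configurations of bounded cost, the edge lengths tend to zero. The polygon crosses the hyperplane $e_1^\perp$, and must do so at distance at least $1-o(1)$ from the $e_1$-axis. Its squared length is at most $f(u)$, so $\eta\ge4-o(1)$. Thus the linear dependence on $\gamma$ in the case $k=3$ of Theorem~\ref{th:general} is necessary.

\section{On Theorem~\ref{th:general}}\label{sec:general}

Constraints with empty hollows are redundant in both \eqref{eq:P} and \eqref{eq:SDP}, and we discard them. By (N), $\BC$ is then countable and $\partial D_B\subseteq S$ for every $B$. We scale each nonconvex constraint so that $\lambda_1(A_B)=1$.

\subsection{Lifting to $\R^{d+1}$ and projecting onto $S$}

For $p=(x,h)\in\R^d\times\R$, define
\[
\hat q_B(p)=q_B(x)+h^2,\qquad
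\widehat S=\{p:\ h\ge0,\ \hat q_B(p)\ge0\text{ for all nonconvex }B\}.
\]
The next lemma is a version, for our objective, of the interpretation by extra dimensions in \cite{GAPT}.

\begin{lemma}\label{lem:lift}
\begin{description}
\item[(i)] Let $Z$ be feasible for \eqref{eq:SDP}. Put $x_i=\Ex Z_i$, $h_i=(\Ex|Z_i-x_i|^2)^{1/2}$ and $p_i=(x_i,h_i)$. Then $p_i\in\widehat S$, the point $x_i$ satisfies all convex constraints, and
\[
|p_i-p_j|^2\le\Ex|Z_i-Z_j|^2,\qquad |p_i-(a,0)|^2=\Ex|Z_i-a|^2 .
\]
\item[(ii)] If all hollows are balls, any $p_1,\dots,p_N\in\widehat S$ arise in this way, with equality throughout.
\item[(iii)] If $p,p'\in\widehat S$, the segment $[p,p']$ raised in the $h$-direction by at least $|p-p'|/2$ lies in $\widehat S$. On it, $\hat q_B\ge\min\{\hat q_B(p),\hat q_B(p')\}$ for every nonconvex $B$.
\end{description}
\end{lemma}

\begin{proof}
(i) We have $\Ex q_B(Z_i)=q_B(x_i)+\Ex(Z_i-x_i)^TA_B(Z_i-x_i)$. The last term is at most $h_i^2$, and it is nonpositive if $B$ is convex. The distance relations follow by separating the means and using the triangle inequality in $L^2$.

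(ii) Take $Z_i=x_i+\sigma h_ie_1$ with one uniform random sign $\sigma$.

(iii) Since $A_B\preceq I$, the function $\hat q_B$ on $[p,p']$ is below the linear interpolation of its end values by at most $|p-p'|^2/4$. Raising the segment adds at least this amount.
\end{proof}

Let $\delta(y)=\dist(y,S)$ and $G_B(y)=A_By+b_B$. Part (i) below is a form of Federer's estimate for nearest points \cite{Fed}.

\begin{lemma}\label{lem:proj}
Assume (N). Let $E\ne\{0\}$ be a subspace, and suppose that every $A_B$ satisfies $A_B\preceq I$ and is the identity on $E$. Call $y$ \emph{regular} if $y\in S$, or if $y\in D_B$ and $G_B(y)_E\ne0$. To each regular $y$ one can assign a nearest point $\Pi(y)\in S$ and a number $s(y)\in(0,1]$, with $s=1$ on $S$, such that the following hold.
\begin{description}
\item[(i)] For regular $y,y'$,
\[
|\Pi(y)-\Pi(y')|^2\le\tfrac12\big(s(y)^{-2}+s(y')^{-2}\big)|y-y'|^2 .
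\]
\item[(ii)] Let $y\in D_B$ be regular, and abbreviate $q=q_B(y)$, $G=G_B(y)$, $s=s(y)$ and $\delta=\delta(y)$. Then $\Pi(y)\in\partial D_B$, and
\[
s^{-1}\le1+\frac{\delta}{|G_E|},\qquad
s^{-2}-1\le\frac{|q|}{|G_E|^2},\qquad
\delta\le\frac{|q|}{|G_E|}.
\]
\item[(iii)] If also $\|A_B\|=1$, then $1-s\le4|q|/|G|^2$ and $\delta\le2|q|/|G|$.
\end{description}
Moreover, $\delta(x)\le h$ for every $(x,h)\in\widehat S$.
\end{lemma}

\begin{proof}
Let $y\in D_B$ be regular. For $0\le\mu<1$ put $v=(I-\mu A_B)^{-1}G$. In an eigenbasis of $A_B$,
\begin{equation}\label{eq:sec}
q_B(y+\mu v)-q=2\mu|v|^2-\mu^2v^TA_Bv
=\sum_jG_j^2\,\frac{\mu(2-\mu\lambda_j)}{(1-\mu\lambda_j)^2}.
\end{equation}
The $j$th fraction vanishes at $0$ and has derivative $2(1-\mu\lambda_j)^{-3}>0$. As $G_E\neq0$, the sum tends to infinity when $\mu\to1$. So exactly one $\mu\in(0,1)$ makes the sum equal to $|q|$. For this $\mu$, set $\Pi(y)=y+\mu v$ and $s=1-\mu$. Then $q_B(\Pi(y))=0$ and $G_B(\Pi(y))=v\ne0$, so $\Pi(y)\in\partial D_B\subseteq S$.

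For $u\in S$ we have $0\le q_B(u)\le2\ip{v}{u-\Pi(y)}+|u-\Pi(y)|^2$. Therefore
\begin{equation}\label{eq:prox}
\ip{y-\Pi(y)}{u-\Pi(y)}\le\tfrac12(1-s(y))|u-\Pi(y)|^2 .
\end{equation}
This also holds for $y\in S$, with $\Pi(y)=y$. It gives $|u-y|^2\ge|\Pi(y)-y|^2+s|u-\Pi(y)|^2$, so $\Pi(y)$ is nearest. Adding \eqref{eq:prox} for $(y,\Pi(y'))$ and for $(y',\Pi(y))$ yields
\[
\tfrac12(s(y)+s(y'))\,|\Pi(y)-\Pi(y')|\le|y-y'|.
\]
Convexity of $s^{-2}$ now proves (i).

We have $\delta=\mu|v|$ and $v_E=G_E/s$, which gives the first inequality of (ii). The terms of \eqref{eq:sec} belonging to $E$ give the second. Equation \eqref{eq:sec} also gives $|q|\ge\mu|v|^2=\delta|v|$. The remaining inequalities follow from $|v|\ge|G_E|$ and, when $\|A_B\|=1$, from $|v|\ge|G|/2$.

Finally, let $(x,h)\in\widehat S$ and $x\in D_B$. For a unit vector $e\in E$ with $\ip{G_B(x)}e\ge0$, we have $q_B(x+he)\ge0$. Hence $\partial D_B$ is within distance $h$ of $x$.
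\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}

We shift each point at random before projecting it. Averaging a singular projection over shifts is a familiar device for Sobolev maps \cite{HL}.

Fix a nonconvex $B$. In an eigenbasis of $A_B$, define
\[
|v|_B^2=\sum_{j\le k}(\lambda_j/\lambda_k)v_j^2+\sum_{j>k}v_j^2 .
\]
Then $|v|\le|v|_B\le\sqrt\gamma\,|v|$. In coordinates orthonormal for this norm, Lemma~\ref{lem:proj} applies to the single constraint $q_B/\lambda_k$, with $E$ spanned by the first $k$ eigenvectors. Denote the resulting maps by $\delta_B,\Pi_B,s_B$. Choose $g_B$ uniformly in the open unit ball of $E$ for this norm, independently for different $B$.

Take $(x_i,h_i)$ from Lemma~\ref{lem:lift}(i). If $x_i\in S$, put $u_i=x_i$. Otherwise $x_i\in D_B$ for one nonconvex $B$, and we put
\[
y_i=x_i+\delta_B(x_i)g_B\in D_B,\qquad u_i=\Pi_B(y_i)\in\partial D_B\subseteq S .
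\]
The point $y_i$ is almost surely regular. Since $\delta_B(y_i)\le2\delta_B(x_i)$, we have
\begin{equation}\label{eq:move}
|u_i-x_i|\le3\delta_B(x_i).
\end{equation}
Also $q_B(x_i)/\lambda_k+\gamma h_i^2\ge0$, so $\delta_B(x_i)\le\sqrt\gamma\,h_i$. Thus $|u_i-a|^2\le10\gamma|p_i-(a,0)|^2$ for every $i$ and $a$.

If $x_i\in D_B$ and $x_j\notin D_B$, then $\delta_B(x_i)\le\sqrt\gamma\,|x_i-x_j|$. By \eqref{eq:move}, points that do not share a hollow satisfy $|u_i-u_j|\le7\sqrt\gamma\,|x_i-x_j|$. If $x_i,x_j\in D_B$, then $|y_i-y_j|_B\le2|x_i-x_j|_B$, and Lemma~\ref{lem:proj}(i) gives
\begin{equation}\label{eq:same}
|u_i-u_j|^2\le2\gamma\big(s_B(y_i)^{-2}+s_B(y_j)^{-2}\big)|x_i-x_j|^2 .
\end{equation}

By Lemma~\ref{lem:proj}(ii), $s_B(y_i)^{-1}\le1+2/r_i$, where $r_i$ is the $|\cdot|_B$-distance from $g_B$ to a fixed point of $E$. Hence $\Pb(r_i<r)\le r^k$. With probability at least $1/2$, all the $r_i$ are at least $1/(2N)$. Conditional on this event, the expectation of $r_i^{-2}$ is at most
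\[
2\,\Ex\min\{r_i^{-2},4N^2\}\le2\Big(1+\int_1^{4N^2}t^{-k/2}\,dt\Big)\le C\ell_k(N).
\]
By \eqref{eq:same} and Lemma~\ref{lem:lift}(i), the conditional distribution of $u$ is the required rounding. \qed

\section{On Theorem~\ref{th:main}}\label{sec:main}

For $3\le k\le5$, the assertion follows from Theorem~\ref{th:general} with $\gamma=1$. We assume $k\ge6$.

We may also assume that all constraints are nonconvex. Otherwise, round with respect to the nonconvex constraints only, and then project onto the closed convex set defined by the others. This projection fixes the anchors and increases no distance. The points that it moves land on the boundary of that set, while the nonconvex hollows lie in its interior by (N).

Thus $\|A_B\|=1$ and $A_B$ is the identity on $E$ for every $B$, so Lemma~\ref{lem:proj} applies to the whole family.

\subsection{A Lipschitz field of normal directions}

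For $p=(x,h)$ with $h>0$, define
\[
\widehat G_B=(G_B(x),h),\qquad R_B=|\widehat G_B|\ge h,\qquad
n_B=\frac{\widehat G_B}{R_B},\qquad t_B=\frac{\hat q_B(p)}{2R_Bh}.
\]
The number $t_B$ measures the clearance from the lifted hollow in units of $h$. The map $\widehat G_B=\frac12\nabla\hat q_B$ is $1$-Lipschitz. Differentiation along a curve of unit speed therefore gives
\begin{equation}\label{eq:der}
|\dot n_B|\le1/h,\qquad |\dot t_B|\le(1+2|t_B|)/h .
\end{equation}
Let $U=\{p:h>0,\ \hat q_B(p)>0\ (B\in\BC)\}$. We say that $B$ is \emph{near} $p\in U$ if $t_B(p)<1/12$.

The following lemma is analogous to the fact that nearby disjoint geodesics in the hyperbolic plane are almost parallel.

\begin{lemma}\label{lem:normal}
For $p\in U$ and $B\ne B'$, we have $|n_B+n_{B'}|\le4(t_B+t_{B'})$. At most two constraints are near $p$.
\end{lemma}

\begin{proof}
The inequality is trivial unless $t_B,t_{B'}<1/2$. In that case put $r_B=(R_B^2-2t_BR_Bh)^{1/2}>0$. Then $0\le R_B-r_B\le2t_Bh$. Since $A_B\preceq I$,
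\[
q_B(u)\le|u-x+G_B(x)|^2-r_B^2 .
\]
So $D_B$ contains the open ball with center $x-G_B(x)$ and radius $r_B$. The same holds for $B'$. By (N),
\[
(r_B+r_{B'})^2\le|\widehat G_B-\widehat G_{B'}|^2
=(R_B+R_{B'})^2-R_BR_{B'}|n_B+n_{B'}|^2 .
\]
It follows that
\[
|n_B+n_{B'}|^2\le4(t_B+t_{B'})\Big(\frac h{R_B}+\frac h{R_{B'}}\Big).
\]
The last factor is the final coordinate of $n_B+n_{B'}$, so it is at most $|n_B+n_{B'}|$. This proves the inequality.

If three constraints were near $p$, the identity $2n_1=(n_1+n_2)+(n_1+n_3)-(n_2+n_3)$ would give $2\le8(t_1+t_2+t_3)<2$.
\end{proof}

We blend the projections $P_B=n_Bn_B^T$ with inverse-distance weights, as in Shepard interpolation \cite{Shep}. On $U$, put
\[
\omega_B=\max\Big\{\frac1{20t_B}-1,\ 0\Big\},\qquad
\Omega=1+\sum_B\omega_B,\qquad
M=\frac1\Omega\sum_B\omega_BP_B .
\]
Only near constraints contribute. Hence $0\preceq M\preceq I$ and $\operatorname{rank}M\le2$.

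\begin{lemma}\label{lem:M}
\begin{description}
\item[(i)] $\|M-P_B\|\le32t_B$ on $U$ for every $B$.
\item[(ii)] $\|hM(p)-h'M(p')\|\le C|p-p'|$ for $p=(x,h)$ and $p'=(x',h')$ in $U$.
\end{description}
\end{lemma}

\begin{proof}
(i) We have
\[
\Omega(M-P_B)=-P_B+\sum_{B'\ne B}\omega_{B'}(P_{B'}-P_B).
\]
Here $\|P_{B'}-P_B\|\le|n_B+n_{B'}|\le4(t_B+t_{B'})$ and $\omega_{B'}t_{B'}\le1/20$. At most two summands are nonzero, so the norm is at most $7/5+4t_B\Omega$. Now use $\Omega^{-1}\le20t_B$.

(ii) By \eqref{eq:der}, each point of $U$ has a neighborhood on which only the constraints near that point can have positive weight. Thus $M$ is locally Lipschitz. Along a curve of unit speed in $U$, almost everywhere,
\[
\dot M=\frac1\Omega\sum_B\omega_B\dot P_B+\frac1\Omega\sum_B\dot\omega_B(P_B-M).
\]
The first term has norm at most $2/h$. The second has at most two nonzero summands. In each of them $|\dot\omega_B|\le C/(ht_B^2)$, $\Omega^{-1}\le20t_B$ and $\|P_B-M\|\le32t_B$. Therefore $\|\dot M\|\le C/h$.

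By Lemma~\ref{lem:lift}(iii), we can join $p$ to $p'$ within $U$ by going up, along the raised segment, and down. This path has length $2|p-p'|$ and height at least $\min\{h,h'\}$. So $\min\{h,h'\}\|M(p)-M(p')\|\le C|p-p'|$. Together with $\|M\|\le1$, this proves (ii).
\end{proof}

\subsection{The random map}

Choose one vector $g$ uniformly on the unit sphere of $E$. We identify $\R^d$ with $\R^d\times\{0\}$, and write $v=(v_x,v_h)$ for $v\in\R^{d+1}$. Define
\[
Tv=v_x+v_hg,\qquad Y(p)=T\big(p-hM(p)g\big)\quad(p\in U).
\]
For $a\in\R^d$, put $Y(a,0)=a$. The rounded point will be $\Pi(Y(p))$.

\begin{lemma}\label{lem:Y}
Let $p\in U$, and let $p'\in U$ or $p'=(a,0)$. Then
\[
|Y(p)-Y(p')|\le C|p-p'|,\qquad
\Ex|Y(p)-Y(p')|^2\le(1+C/k)|p-p'|^2 .
\]
\end{lemma}

\begin{proof}
Put $v=p-p'$ and $\Delta=hM(p)-h'M(p')$, where the second term is zero if $h'=0$. Then $\operatorname{rank}\Delta\le4$ and $\|\Delta\|\le C|v|$. We have $Y(p)-Y(p')=Tv-T\Delta g$ and $\|T\|\le\sqrt2$. This proves the first bound.

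Let $P_E$ be the orthogonal projection onto $E$. Since $\Ex g=0$ and $\Ex gg^T=P_E/k$,
\[
\Ex|Tv|^2=|v|^2,\qquad \Ex|T\Delta g|^2\le8\|\Delta\|^2/k .
\]
In the cross term, the parts that are odd in $g$ have mean zero. Hence
\[
\Ex\ip{Tv}{T\Delta g}=v_h\Ex\ip g{\Delta g}+\Ex\big[(\Delta g)_h\ip vg\big]
=\frac{v_h\tr(\Delta P_E)+(\Delta P_Ev)_h}{k}.
\]
Its absolute value is at most $5\|\Delta\||v|/k$.
\end{proof}

The main estimate shows that the final projection costs equally little.

\begin{lemma}\label{lem:key}
Let $p=(x,h)\in U$ and $Y=Y(p)$. Then $Y$ is almost surely regular, $\delta(Y)\le4h$, and
\[
\psi=s(Y)^{-2}-1+\delta(Y)/h\qquad\text{satisfies}\qquad\Ex\psi\le C/k .
\]
\end{lemma}

\begin{proof}
Translate and rescale so that $p=(0,1)$. This preserves $A_B,n_B,t_B,M$ and $\psi$. Unless an argument is shown, $R_B,n_B,t_B,P_B$ and $M$ are evaluated at $p$.

Let $z=Mg$. Since $\|M-\frac12I\|\le\frac12$ and $g_h=0$, we have $|z_h|\le\frac12$. Thus $Y=-z_x+(1-z_h)g$ satisfies $|Y|\le3$. As $\delta(0)\le1$, we obtain $\delta(Y)\le4$.

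\medskip\noindent
\emph{Step 1: conditioning on two coordinates.}
Choose a two-dimensional subspace $V\subseteq E$ containing $(n_B)_E$ for every near $B$. Let $F=E\cap V^\perp$ and $\beta=|g_V|$. Then $z=Mg_V$, $|z|\le\beta$ and $z_F=0$. Conditional on $g_V$, where we may assume $\beta<1$,
\[
Y=\bar x+\bar h\theta,\qquad
\bar x=-z_x+(1-z_h)g_V,\qquad \bar h=(1-z_h)\sqrt{1-\beta^2},
\]
with $\theta$ uniform on the unit sphere of $F$. The point $\bar p=(\bar x,\bar h)$ satisfies
\begin{equation}\label{eq:pbar}
|\bar p-p-(g_V-z)|\le C\beta^2,\qquad |\bar p-p|\le C\beta,\qquad
\tfrac12\sqrt{1-\beta^2}\le\bar h\le\tfrac32 .
\end{equation}
Write $\Ex'$ and $\Pb'$ for conditional expectation and probability.

For each $B$, write $G_B(\bar x)_F=-\phi_Be_B$, where $\phi_B\ge0$ and $e_B\in F$ is a unit vector. Put $\xi_B=\ip\theta{e_B}$. Its density on $[-1,1]$ is proportional to $(1-\xi^2)^m$, where $m=(k-5)/2>0$. Since $A_B\theta=\theta$,
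\begin{align}
q_B(Y)&=\hat q_B(\bar p)-2\phi_B\bar h\xi_B,\label{eq:qY}\\
|G_B(Y)_E|^2&\ge\phi_B^2+\bar h^2-2\phi_B\bar h\xi_B
\ge\max\{\phi_B^2,\bar h^2\}(1-\xi_B^2).\label{eq:GY}
\end{align}
In particular, $Y$ is almost surely regular.

Call $B$ \emph{shallow} if $\hat q_B(\bar p)\ge2\phi_B\bar h/24$, and \emph{deep} otherwise. For a deep $B$, the event $Y\in D_B$ contains the cap $\{\xi_B\ge1/24\}$. Among three unit vectors, two make an angle of at most $2\pi/3$, and their caps meet. By (N), at most two constraints are deep.

\medskip\noindent
\emph{Step 2: shallow constraints.}
Let $B$ be shallow with $\Pb'(Y\in D_B)>0$. Then $\phi_B>0$, and $Y\in D_B$ exactly when $\xi_B>\tau$, where $\tau=\hat q_B(\bar p)/(2\phi_B\bar h)\in[1/24,1)$. On this event, Lemma~\ref{lem:proj}(ii), \eqref{eq:qY} and \eqref{eq:GY} give
\[
\psi\le\frac{2(\xi_B-\tau)}{1-\xi_B^2}+\frac{2\bar h(\xi_B-\tau)}{\sqrt{1-\xi_B^2}}
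\le\frac{5(\xi_B-\tau)}{1-\xi_B^2}.
\]
Integration by parts shows that
\[
\int_\tau^1(\xi-\tau)(1-\xi^2)^{m-1}d\xi
\le\frac1\tau\int_\tau^1(\xi-\tau)\,\xi(1-\xi^2)^{m-1}d\xi
=\frac1{2m\tau}\int_\tau^1(1-\xi^2)^md\xi .
\]
The events $Y\in D_B$ are disjoint. Hence
\begin{equation}\label{eq:shallow}
\sum_{B\text{ shallow}}\Ex'[\psi;\,Y\in D_B]
\le\frac{120}{k-5}\sum_B\Pb'(Y\in D_B)\le\frac{120}{k-5}.
\end{equation}

\medskip\noindent
\emph{Step 3: deep constraints when $\beta\le\beta_0$.}
Here $\beta_0>0$ is a sufficiently small absolute constant. By \eqref{eq:der} and \eqref{eq:pbar}, $t_B(p)\ge1/12$ implies $t_B(\bar p)\ge1/24$. Such a $B$ is shallow, because $\phi_B\le R_B(\bar p)$. Therefore every deep $B$ is near $p$.

For a near $B$, both $G_B(0)$ and $\bar x$ are orthogonal to $F$, so $\phi_B=0$. It follows that
\[
q_B(Y)=\hat q_B(\bar p),\qquad |G_B(Y)|=R_B(\bar p)\ge R_B/2 .
\]
Lemma~\ref{lem:M}(i) gives $\ip{n_B}{g_V-z}=\ip{n_B}{(P_B-M)g_V}\ge-32t_B\beta$. Expand $\hat q_B$ at $p$, and use \eqref{eq:pbar}, $\|A_B\|=1$ and $R_B\ge1$. We get
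\[
q_B(Y)\ge2R_Bt_B(1-32\beta)-CR_B\beta^2\ge-CR_B\beta^2 .
\]
The last step uses $1-32\beta\ge-256\beta^2$ and $0<t_B<1/12$. On the event $Y\in D_B$, Lemma~\ref{lem:proj}(iii) now gives $1-s(Y)\le C\beta^2$ and $\delta(Y)\le C\beta^2$. For $\beta_0$ small enough, $\psi\le C\beta^2$ on this event.

\medskip\noindent
\emph{Step 4: deep constraints when $\beta>\beta_0$.}
Since $q_B(0)>-1$ and $|Y|\le3$, we have $q_B(Y)\ge-16R_B$ and $|G_B(Y)|\ge R_B-4$. Let $Y\in D_B$. If $R_B\ge200$, Lemma~\ref{lem:proj}(iii) gives $s(Y)\ge1/2$. If $R_B<200$, Lemma~\ref{lem:proj}(ii) and \eqref{eq:GY} give
\[
s(Y)^{-2}-1\le\frac C{\bar h^2(1-\xi_B^2)} .
\]
Now $\Ex'(1-\xi_B^2)^{-1}=(k-4)/(k-5)\le2$ and $\delta(Y)\le4$. In both cases,
\[
\Ex'[\psi;\,Y\in D_B]\le\frac C{1-\beta^2}\le\frac{C\beta_0^{-2}\beta^2}{1-\beta^2}.
\]

\medskip
On $S$ we have $\psi=0$. Combining \eqref{eq:shallow} with Steps 3 and 4 for the at most two deep constraints yields
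\[
\Ex'\psi\le\frac Ck+\frac{C\beta^2}{1-\beta^2}.
\]
The variable $\beta^2$ has the beta distribution with parameters $1$ and $(k-2)/2$. Hence $\Ex[\beta^2/(1-\beta^2)]=2/(k-4)$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Put $\rho(p)=\Pi(Y(p))\in S$ for $p\in U$. For $p,p'\in U$, Lemma~\ref{lem:proj}(i) and the first bound of Lemma~\ref{lem:Y} give
\[
|\rho(p)-\rho(p')|^2\le|Y(p)-Y(p')|^2+C|p-p'|^2\big(s(Y(p))^{-2}+s(Y(p'))^{-2}-2\big).
\]
For $a\in\R^d$, using $\delta(Y(p))\le4h\le4|p-(a,0)|$, we have
\[
|\rho(p)-a|^2\le\big(|Y(p)-a|+\delta(Y(p))\big)^2
\le|Y(p)-a|^2+C|p-(a,0)|\,\delta(Y(p)).
\]
Taking expectations and applying Lemmas~\ref{lem:Y} and~\ref{lem:key}, we obtain
\begin{equation}\label{eq:final}
\begin{aligned}
\Ex|\rho(p)-\rho(p')|^2&\le(1+C/k)|p-p'|^2,\\
\Ex|\rho(p)-a|^2&\le(1+C/k)|p-(a,0)|^2 .
\end{aligned}
\end{equation}
Thus $\rho$ is a Lipschitz map from $U$ into $L^2$. The set $U$ is dense in $\widehat S$, since raising a point of $\widehat S$ puts it in $U$. So $\rho$ extends to $\widehat S$ and still satisfies \eqref{eq:final}. Its values lie almost surely in the closed set $S$. With $p_i$ from Lemma~\ref{lem:lift}(i), the points $u_i=\rho(p_i)$ form a $(1+C/k)$-rounding. \qed

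\section{On Theorems~\ref{th:lower} and~\ref{th:hard}}\label{sec:lower}

We use the following observation. Suppose that a closed convex set contains all anchors and hollows. Projection onto this set preserves feasibility and does not increase $f$. In particular, if the only hollow is the unit ball and the anchors are unit vectors, we may assume that all $u_i$ are unit vectors.

\subsection{Proof of Theorem~\ref{th:lower}}

The upper bounds follow from Theorems~\ref{th:general} and~\ref{th:main}. The lower bound for $d=1$ is \eqref{eq:K1}.

\subsubsection{The case $d=2$}

We give a short discrete version of the logarithmic lower bound for the energy of a vortex \cite{Jer,San}. Take the unit disk as the hollow. Use the grid $\Z^2\cap[-L,L]^2$ with unit weights. Each boundary node $x$ is an anchor at $x/|x|$, and the $N=(2L-1)^2$ interior nodes are variables. The lifted points
\[
\big(\sin\varphi(x)\,x/|x|,\ \cos\varphi(x)\big),\qquad \varphi(x)=\tfrac\pi2\min\{1,|x|/L\},
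\]
with value $(0,1)$ at $x=0$, lie in $\widehat S$. Adjacent ones are at distance at most $C/L$. Hence $\zeta\le C$ by Lemma~\ref{lem:lift}(ii).

Take an optimal configuration of unit vectors, and extend it by $x/|x|$ to the grid in $[-5L,5L]^2$. Assign to each oriented edge its angle increment $\alpha\in[-\pi,\pi]$, antisymmetrically. Then $\mathcal E=\sum\alpha^2\le C(\eta+1)$. The sum of the increments around a unit square belongs to $2\pi\Z$. Call the square a \emph{vortex} if this sum is nonzero. All vortices lie in $[-L,L]^2$, their sums add up to $2\pi$, and their number $n$ is at most $C\mathcal E$.

For a positive integer $r$, let $\nu(r)$ be the least number of boxes $x+[-r,r]^2$, $x\in\Z^2$, that cover the vortices. This function is nonincreasing, with values in $[1,n]$. So all but at most $n$ of the scales $r=8^j\le L$ satisfy $\nu(r)=\nu(8r)$.

At such a scale, the centers of an optimal cover are more than $7r$ apart in the maximum norm. Otherwise two of its boxes would fit in one box of radius $8r$. The boxes are therefore disjoint, and one of them has nonzero total sum. Consider the concentric square cycles of radii $2r,\dots,3r-1$ around its center. Each has at most $24r$ edges and total increment at least $2\pi$ in absolute value. By the Cauchy--Schwarz inequality, these cycles contribute at least $\pi^2/6$ to $\mathcal E$.

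Their edges have distance between $r$ and $4r$ from the union of the vortices, in the maximum norm. Hence different scales use different edges, and $\mathcal E\ge c(\log_8L-n)$. Since $n\le C\mathcal E$, we conclude that $\eta\ge c\log L-C$. This proves the lower bound for $K_2(N)$.

\subsubsection{The case $d\ge3$}

We first use infinitely many balls. Let $Q=(0,1)^d$, $\epsilon>0$ and $\varphi(x)=\epsilon\dist(x,\partial Q)$. By the Vitali covering theorem, countably many disjoint closed balls in $Q$ cover $Q$ up to a null set, with each radius at most the minimum of $\varphi$ on the ball. Take their interiors as hollows. Then $S_0=S\cap\overline Q$ is a compact null set.

Use the grid of mesh $1/L$ in $\overline Q$. Boundary nodes are anchors at their own positions. Each edge with an interior endpoint has weight $L^{2-d}$, and there are at most $dL^d$ such edges. The points $(x,\varphi(x))$ lie in $\widehat S$. So the SDP value of this instance satisfies
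\begin{equation}\label{eq:zL}
\zeta_L\le d(1+\epsilon^2).
\end{equation}
We claim that its QCQP value satisfies
\begin{equation}\label{eq:eL}
\liminf_{L\to\infty}\eta_L\ge\frac{d(d-1)}{d-2}.
\end{equation}

We may assume that the lower limit is finite, and pass to a subsequence attaining it. Take optimal configurations in $S_0$, and let $\Phi_L$ be their piecewise multilinear interpolants. They equal the identity on $\partial Q$. In each cell, a partial derivative of $\Phi_L$ is a convex combination of the difference quotients on the parallel edges, with average coefficients $2^{1-d}$. Each edge belongs to at most $2^{d-1}$ cells. With the Frobenius norm and for fixed $d$, it follows that
\[
\int_Q|D\Phi_L|^2\le\eta_L+O(1/L),\qquad \int_Q\dist(\Phi_L,S_0)^2=O(L^{-2}).
\]
A subsequence converges weakly in $H^1$ and strongly in $L^2$ to a map $\Phi$. It satisfies $\Phi-\mathrm{id}\in H^1_0$, $\Phi\in S_0$ almost everywhere, and $\int|D\Phi|^2\le\liminf\eta_L$. Up to a null set, $Q$ is a countable union of sets on which $\Phi$ agrees with a Lipschitz map. The area formula then gives $\det D\Phi=0$ almost everywhere. See \cite{EG} for these two facts.

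We now follow Lin's argument for the minimality of $x/|x|$ \cite{Lin}. A singular real $d\times d$ matrix $J$ has eigenvalues $\mu_1,\dots,\mu_{d-1},0$. By Schur's inequality,
\[
(\tr J)^2-\tr(J^2)=\sum_{i\ne j}\mu_i\mu_j\le(d-2)\sum_i|\mu_i|^2\le(d-2)|J|^2 .
\]
For $J=D\Phi$, the integral of the left-hand side is $d(d-1)$. This follows by integration by parts when $\Phi-\mathrm{id}$ is smooth and compactly supported, and then by density. This proves \eqref{eq:eL}.

Finally, fix $L$ and retain only the first $m$ balls. The SDP value does not increase. The QCQP value tends to $\eta_L$ as $m\to\infty$, because the feasible configurations in $\overline Q$ form decreasing compact sets. By \eqref{eq:zL} and \eqref{eq:eL},
\[
\sup_NK_d(N)\ge\frac{d-1}{(d-2)(1+\epsilon^2)} .
\]
Letting $\epsilon\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:hard}}

H\aa stad \cite{Has} proved that approximating the size $\mathrm{MC}$ of a maximum cut within any fixed factor below $17/16$ is NP-hard. A graph with $m$ edges has $\mathrm{MC}\ge m/2$. Hence it is NP-hard to estimate $\mathrm{MC}$ within $m/100$. We may assume that there are no isolated vertices. All anchors below are unit vectors, so we restrict all variables to the unit sphere.

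Let $e,f_2,\dots,f_d$ be an orthonormal basis. A \emph{switch with axis $e$} consists of a variable $u$ and $2(d-1)$ auxiliary variables, one for each anchor $a=\pm f_j$. The auxiliary variable for $a$ is joined to $u$ and to $a$ with weight one. Its least cost is $4-2|u+a|$. For $t=\ip u{f_j}$, the two anchors $\pm f_j$ therefore contribute
\[
8-2\sqrt2\big(\sqrt{1+t}+\sqrt{1-t}\big)\ge\kappa+t^2/\sqrt2,\qquad\kappa=8-4\sqrt2 .
\]
Let $r=\min\{|u-e|,|u+e|\}$. Since $r^2\le2(1-\ip ue^2)$, the switch costs at least $\kappa(d-1)+r^2/3$. At the \emph{poles} $u=\pm e$, its least cost is $\kappa(d-1)$.

For each vertex $i$ of the graph, take a switch $u_i$ with axis $e_1$, and multiply its weights by the degree of $i$. For each edge $ij$, take two switches $v,v'$ of weight one, with axes
\[
(3/5,\,4/5,\,0,\dots,0),\qquad(-3/5,\,4/5,\,0,\dots,0).
\]
All three axes extend to rational orthonormal bases. Add the links $u_iv$, $vv'$ and $v'u_j$, each of weight $\epsilon=10^{-4}$. The total weight of the switches is $4m$.

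If these four switches are at poles, with signs $\sigma_i,\sigma,\sigma',\sigma_j$, the three links cost
\[
\epsilon\Big(6-\tfrac65\sigma_i\sigma-\tfrac{14}{25}\sigma\sigma'+\tfrac65\sigma'\sigma_j\Big).
\]
The minimum over $\sigma,\sigma'$ is $76\epsilon/25$ if $\sigma_i\ne\sigma_j$, and $104\epsilon/25$ otherwise. So the best configuration with all switches at poles has cost
\[
\eta_0=4m\kappa(d-1)+\frac\epsilon{25}(104m-28\,\mathrm{MC})\le10dm .
\]

In an arbitrary configuration, move every switch to a nearest pole. The cost of a link changes by at most $2\epsilon(r+r')$, where $r,r'$ are the displacements of its ends. A switch of weight $w$ meets at most $2w$ links. Summing over the switches,
\[
\eta_0\ge\eta\ge\eta_0+\sum w\min_{r\ge0}\big(r^2/3-4\epsilon r\big)=\eta_0-48m\epsilon^2 .
\]
An approximation of $\eta$ within the factor $1+\epsilon^2/d$ thus determines $\eta_0$ within $58m\epsilon^2$. It determines $\mathrm{MC}$ within $58m\epsilon<m/100$, with room to replace $\kappa$ by a rational approximation. \qed

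\section{Examples}\label{sec:examples}

\begin{example}
The balls centered at lattice points in \cite[Example 6.1]{AKK} satisfy (N) and (E) with $k=d$. For $d\ge3$, every network among them has $\eta\le(1+C/d)\zeta$.

The family in \cite[Example 6.2]{AKK} includes disjoint hollows of the form
\[
|v-\sigma_pu|^2-\lambda_p|u|^2+\gamma_p<0,\qquad u,v\in\R^l .
\]
The largest eigenvalue of each Hessian is positive and has multiplicity at least $l$, although its eigenspace varies with $p$. For $l\ge3$, Theorem~\ref{th:general} gives $\eta\le C\zeta$.
\end{example}

\begin{example}
Let the hollows be disjoint ellipsoids with a common matrix $A\succ0$ and arbitrary centers and sizes. For $3\le k\le d$, condition (E) holds in the norm $|\cdot|_B$ of Section~\ref{sec:general}, which is now independent of $B$. Comparing this norm with the Euclidean one gives
\[
\eta\le\min_{3\le k\le d}\frac{\lambda_1(A)}{\lambda_k(A)}\Big(1+\frac Ck\Big)\,\zeta .
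\]
\end{example}

\begin{example}
Let $d\ge3$, let the hollows be disjoint balls, and let $\Lambda$ be the infimum of the lengths of continuous paths in $S$ between two points $a,a'\in S$. Use the objective \eqref{eq:path} with these anchors and only $L=d^2$ edges. Then
\[
\zeta\le\Lambda^2\le(1+C/d)\zeta,
\]
whatever the number and the radii of the balls.

Equally spaced points on a path prove the first inequality. For the second, take a feasible solution of \eqref{eq:SDP} with value $F$. Its lifted polygon has length at most $\sqrt F$ and edges of length at most $\sqrt F/d$. By Lemma~\ref{lem:lift}(iii), $\widehat S$ contains a path from $(a,0)$ to $(a',0)$ of length at most $(1+1/d)\sqrt F$. Subdivide this path into $L'$ equal parts, and apply Lemma~\ref{lem:lift}(ii) and Theorem~\ref{th:main}. We obtain polygons with $L'$ edges, vertices in $S$, and cost \eqref{eq:path} at most $(1+C/d)F$. As $L'\to\infty$, their edge lengths tend to zero. A subsequence converges to a path in $S$ of squared length at most $(1+C/d)F$.
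\end{example}

\section{Concluding remarks}\label{sec:end}

Exactness under non-intersecting constraints does not survive the coupling of points by squared distances. A quantitative form of it does survive. The SDP gap is bounded independently of the number of constraints. With three comparable leading positive eigenvalues, it is also bounded independently of the number of points. Under (E) it is $1+O(1/k)$, and this order is optimal both for the SDP relaxation and, unless $\mathrm P=\mathrm{NP}$, for polynomial-time algorithms.

We have not optimized the constant in Theorem~\ref{th:main}, and the proof gives a large one. In particular, we have not determined whether $\sup_NK_d(N)$ equals the lower bound $(d-1)/(d-2)$. The results also depend on the form of the objective in \eqref{eq:P}. They do not cover costs on higher derivatives of a trajectory, or constraints that keep the points apart from one another.

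\end{document}
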